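# On the Feasible Attack Weights of Linear Quadratic Zero-sum Games with I.I.D. Fading: Uniformly Tight Conditions from Finitely Many Lyapunov Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers and attackers act on a linear plant through independent i.i.d. MIMO fading channels and play a linear quadratic (LQ) zero-sum game. Whether the game has a value, understood as the limit of its finite-horizon average values, depends on the attackers' weight matrix through a Riccati equation with an implicit concavity constraint. Cai and Cao gave an explicit sufficient condition on this weight and proved that it has the right order for symmetric plants with on–off channels. We give explicit conditions that are tight for every plant and every fading law. We assume that the attackers' channel has finite second moments and that the attack-free Riccati equation is solvable, the latter being necessary.

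Given the attack-free solution, one linear Lyapunov equation determines the critical scale of the weight within a factor $4(S+1)^2$, where $S$ is the state dimension. For a deterministic attackers' channel the factor is $4S^2$, and this is sharp. Our main result is that $O(\varepsilon^{-1/2}\log(S/\varepsilon))$ Lyapunov equations determine the critical scale within a factor $1+\varepsilon$. This count depends only on $S$ and $\varepsilon$, however close the system is to losing stabilizability. Its order is optimal for these tests when $S\ge1/\varepsilon$. We also show that the attack-free optimal controller keeps the cost bounded at every weight exceeding $4(S+1)^2$ times a feasible one.

## I. Introduction

In a wireless networked control system, remote controllers share the radio medium with attackers who can inject signals into the actuators. The conflict is commonly modeled as an LQ zero-sum game in which the attackers pay for their energy through a weight matrix $R^a$. If this price is too low, they can make the cost unbounded and the game has no value. The smallest admissible price is the square of the optimal $H_\infty$ attenuation level [2], and it measures the robustness of the system.

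For deterministic plants this level is well understood. It can be computed by exploiting concavity properties of the Riccati solution [3], [4]. The $H_\infty$ norm of a fixed stable, strictly proper system lies between its largest Hankel singular value and twice their sum [5], [6]. Less is known under multiplicative randomness. There are bounded real lemmas [7] and Newton–bisection algorithms [8]. However, the twice-the-sum truncation bound fails for the direct stochastic analogues of the Gramians, and its known repair uses a nonlinear matrix inequality [9]. The works [10], [11] on randomly varying actuation have no attacker.

Cai and Cao [1] formulated the game over MIMO fading channels and related its value to a modified game algebraic Riccati equation (MGARE). They identified two obstacles to verification: the concavity constraint couples $R^a$ to the unknown solution, and the equivalent Riccati recursion must be run forever [1, Remarks 3 and 4]. They then derived an explicit sufficient condition on $R^a$. They proved it order-optimal when the plant matrix is symmetric and invertible, the controllers' channel is either off or uniformly of full rank, and the attackers' mean channel has full rank.

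This paper removes both obstacles, to any prescribed relative accuracy, under Assumptions 1–3 below. The contributions are as follows.

- **Two-sided Closed-form Condition:** One Lyapunov equation gives a necessary condition and a sufficient condition on $R^a$ that differ by a factor of at most $4(S+1)^2$ (Theorem 1).
- **Finite Verification with Uniform Accuracy:** A block Hankel inequality built from $2m-1$ Lyapunov equations is necessary for feasibility. It is sufficient after $R^a$ is enlarged by an explicit factor that depends only on $S$ and $m$ and tends to one as $m\to\infty$ (Theorem 3). The key step shows that two derivatives of the MGARE solution reveal the distance to infeasibility (Theorem 2).
- **Tightness:** The constant $4S^2$ for deterministic attack channels is exact. For these tests, the order $\varepsilon^{-1/2}\log(S/\varepsilon)$ cannot be improved when $S\ge1/\varepsilon$ (Theorem 4).
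- **Attack-independent Policy:** The sufficient condition of Theorem 1 is achieved by the attack-free optimal controller, which uses no information about the attackers (Theorem 5).

*Notation.* We write $\|x\|_P^2=x^TPx$, $\preceq$ for the semidefinite order, and $\rho$ for the spectral radius. A channel matrix without a time index is a generic sample.

## II. System Model

### A. Dynamic Plant and Wireless Communication Model

We use the aggregated model of [1], in which $u^c$ and $u^a$ stack the signals of all controllers and all attackers.

**Assumption 1** *(Plant and Channels).* The state $x(k)\in\mathbb R^S$ starts from a fixed $x(0)$ and obeys
$$x(k+1)=Ax(k)+B^c(k)u^c(k)+B^a(k)u^a(k)+w(k).$$
The sequences $B^c(k)$, $B^a(k)$ and $w(k)$ are i.i.d. and mutually independent. The law of $B^c$ is arbitrary, $0<\mathbb E\|B^a\|^2<\infty$, and $w(k)$ has mean zero and covariance $W\succ0$.

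**Assumption 2** *(Information Structure).* At time $k$ both sides know $x(j)$ and $B^c(j)$ for $j\le k$. Neither observes $B^a(k)$. Policies are measurable, and $u^c(k)$, $B^c(k)u^c(k)$ and $u^a(k)$ grow at most linearly in $x(0),\dots,x(k)$.

### B. Zero-sum Game Formulation

For $Q,R^c,R^a\succ0$, the controllers minimize and the attackers maximize
$$J_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\big[\|x(k+1)\|_Q^2+\|u^c(k)\|_{R^c}^2-\|u^a(k)\|_{R^a}^2\big].$$

**Definition 1** *(Value).* The game has the value $J^*$ if every finite-horizon game has a finite value and these values converge to $J^*<\infty$.

This is the limit computed in the proof of [1, Theorem 1].

## III. Conditions for the Existence of Game Value

### A. Modified GARE

For $P\succ0$ satisfying the concavity constraint
$$R^a\succ\mathbb E[(B^a)^TPB^a],\tag{1}$$
define $f(P)$ by
$$\|x\|_{f(P)}^2=\|x\|_Q^2+\mathbb E\min_u\max_v\Big\{\|u\|_{R^c}^2-\|v\|_{R^a}^2+\mathbb E\big[\|Ax+B^cu+B^av\|_P^2\,\big|\,B^c\big]\Big\}.\tag{2}$$
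The MGARE of [1] is $P=f(P)$. Call $R^a$ *feasible* if the MGARE has a solution $P\succ0$ satisfying (1). The *critical scale* of $R^a$ is
$$\gamma^*=\inf\{\gamma>0:\ \gamma R^a\text{ is feasible}\}.$$

**Lemma 1** *(Feasibility and Value).* Let Assumptions 1 and 2 hold.

(a) If $R^a$ is feasible, so is every larger weight. The iterates $f^j(Q)$ increase to the minimal solution $P^*$, and $J^*=\operatorname{Tr}(P^*W)$.

(b) If the finite-horizon upper values are bounded, then $\gamma R^a$ is feasible for all $\gamma>1$.

The proof is in Appendix A. Thus the value exists if $\gamma^*<1$ and does not exist if $\gamma^*>1$. We make no claim about the boundary $\gamma^*=1$.

Put $\Lambda=B^c(R^c)^{-1}(B^c)^T$ and $g(P)=A^T\mathbb E[(P^{-1}+\Lambda)^{-1}]A$.

**Assumption 3** *(Attack-free Solvability).* The equation $P=Q+g(P)$ has a positive definite solution. We denote the minimal one by $P_0$.

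Since $f(P)\succeq Q+g(P)$, any MGARE solution satisfying (1) bounds the increasing attack-free iterates. Hence no weight is feasible when Assumption 3 fails. Assumptions 1–3 are in force from now on.

### B. Lyapunov Coefficients

We first make the dependence on $(R^a)^{-1}$ linear. Regard the columns of $[I_S,\ B^a]$ as elements of $L^2$. Let $Z$ be the random $S\times n$ matrix formed by a maximal linearly independent set of them that contains the columns of $I_S$. There are constant matrices $D$ and $G$ with $ZD=I_S$ and $ZG=B^a$. Set
$$M=G(R^a)^{-1}G^T,\qquad h(T)=\mathbb E\big[Z^T\big(Q+g(D^TTD)\big)Z\big],\qquad d=\min\{n,S+1\}.$$
If $B^a$ is deterministic, then $Z=I_S$ and $d=S$.

Consider the weight $R^a/t$, and write $X=(\mathbb E[Z^TPZ])^{-1}-tM$. Constraint (1) says that $X\succ0$. Maximizing over $v$ in (2) gives $f(P)=Q+g(D^TX^{-1}D)$. Thus $R^a/t$ is feasible if and only if
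$$X=\phi(X)-tM,\qquad\text{where }\phi(X)=h(X^{-1})^{-1},\tag{3}$$
has a solution $X\succ0$. For $0\le t<1/\gamma^*$, let $X(t)$ correspond to the minimal MGARE solution, and let $T(t)=X(t)^{-1}$.

Define
$$\Theta=(I+P_0\Lambda)^{-1},\qquad\Xi=\Theta^TA,\qquad F=D\Xi Z,\qquad\mathcal L(Y)=\mathbb E[F^TYF].$$
Here $\Xi$ is the attack-free optimal closed-loop matrix. Put $Y_0=H_0=\mathbb E[Z^TP_0Z]$. Since $Y_0-\mathcal L(Y_0)\succeq\mathbb E[Z^TQZ]\succ0$, we have $\rho(\mathcal L)<1$. For $j\ge1$, define successively
$$\begin{aligned}
\Delta_j&=\Theta\sum_{i=1}^{j-1}P_i\Lambda\Omega_{j-i},\\
Y_j-\mathcal L(Y_j)&=\sum_{i=0}^{j-1}H_iMY_{j-1-i}-\mathbb E[Z^TA^T\Delta_jAZ],\\
P_j&=D^TY_jD,\qquad\Omega_j=\Theta P_j\Theta^T-\Delta_j,\qquad H_j=\mathbb E[Z^TA^T\Omega_jAZ].
\end{aligned}\tag{4}$$
Each step is one linear Lyapunov equation with the same operator. The first is
$$Y_1-\mathcal L(Y_1)=Y_0MY_0.\tag{5}$$
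The matrix $Y_j$ is a homogeneous polynomial of degree $j$ in $(R^a)^{-1}$, and computing it requires no solution of the game.

**Lemma 2** *(Moment Representation).* We have $0<\gamma^*<\infty$. There is a positive semidefinite matrix-valued measure $\mu$ on $[0,\gamma^*]$ such that
$$T(t)=\int\frac{d\mu(\lambda)}{1-t\lambda}\quad(0\le t<1/\gamma^*),\qquad Y_j=\int\lambda^j\,d\mu(\lambda).$$

The proof is in Appendix D.

### C. Verifiable Necessary and Sufficient Conditions

For $m\ge1$, let
$$\kappa_m=\min\big\{\theta\ge0:\ [\theta Y_{i+j}-Y_{i+j+1}]_{i,j=0}^{m-1}\succeq0\big\}.$$
The quadratic form of this block matrix is $\int(\theta-\lambda)\,p(\lambda)^Td\mu(\lambda)\,p(\lambda)$, where $p$ is a vector polynomial of degree less than $m$. Hence
$$0<\lambda_{\max}(Y_0^{-1}Y_1)=\kappa_1\le\kappa_2\le\cdots\le\gamma^*.\tag{6}$$

**Theorem 1** *(One Lyapunov Equation).* Under Assumptions 1–3, let $\sigma_1,\sigma_2,\dots$ be the square roots of the distinct eigenvalues of $Y_0^{-1}Y_1$. Then
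$$\kappa_1\le\gamma^*\le\bar\gamma:=4\min\Big\{\Big(\sum_i\sigma_i\Big)^2,\ d^2\kappa_1\Big\}.$$

The upper bound is proved in Appendix C.

Finitely many moments of a general measure cannot locate the end of its support, because the mass there may be arbitrarily small. The next theorem excludes this for the measures that arise from the game.

**Theorem 2** *(Distance to Infeasibility).* Under Assumptions 1–3, let $0<t<1/\gamma^*$, and put
$$T_2=(tT)',\qquad T_3=\tfrac12(t^2T)'',\qquad\tau=\lambda_{\max}(T_2^{-1}T_3).$$
Then
$$\tau\le\frac1{1-t\gamma^*}\le(2d+1)^2\tau.$$

The proof is in Appendix E. It leads to our main result.

**Theorem 3** *(Uniform Finite Verification).* Under Assumptions 1–3, for every $m\ge1$,
$$\kappa_m\le\gamma^*\le C_{d,m}\,\kappa_m,\qquad C_{d,m}=\frac{4m^2}{4m^2-1}\cosh^2\!\left(\frac{\ln\big(23m^2(2d+1)^3\big)}{2m-1}\right).$$
Hence the value exists if $C_{d,m}\kappa_m<1$, and it does not exist if $\kappa_m>1$. There is an absolute constant $c_0$ such that $C_{d,m}\le1+\varepsilon$ whenever $0<\varepsilon<1/2$ and $m\ge c_0\,\varepsilon^{-1/2}\ln(S/\varepsilon)$.

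The proof is in Appendix F.

**Remark 1** *(Feasible Domain).* Every feasible $R^a$ satisfies the explicit inequality $[Y_{i+j}-Y_{i+j+1}]_{i,j=0}^{m-1}\succeq0$. Every $R^a$ that satisfies it becomes feasible when multiplied by any number exceeding $C_{d,m}$. For example, $C_{d,m}<1.1$ for $m=30$ when $S\le6$, and for $m=100$ when $S\le10^6$. These counts take $P_0$ as given and do not include the cost of evaluating the expectations in (4).

**Corollary 1** *(Series for the Value).* If $\gamma^*<1$, then $P^{(m)}=Q+g\big(\sum_{j<m}P_j\big)$ satisfies
$$\big(1-(\gamma^*)^m\big)J^*\le\operatorname{Tr}(P^{(m)}W)\le J^*.$$

*Proof.* By Lemma 2, $(1-(\gamma^*)^m)T(1)\preceq\sum_{j<m}Y_j\preceq T(1)$. Now use $P^*=Q+g(D^TT(1)D)$, the monotonicity of $g$, and $g(\theta P)\succeq\theta g(P)$ for $0<\theta\le1$. ∎

### D. Comparison and Differentiation from Existing Literature

The sufficient condition of [1, Theorem 4] needs a spectral radius hypothesis that is stronger than Assumption 3. For example, it certifies no weight for the controllable pair $A=\left[\begin{smallmatrix}2&1\\0&0\end{smallmatrix}\right]$, $B^c=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$. Theorems 1 and 3 apply whenever some weight is feasible.

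Several ingredients come from earlier work.

- Lemma 1 is essentially [1, Theorem 1] away from the boundary.
- Concavity of the inverse Riccati solution, which underlies $\kappa_1\le\gamma^*$, is known for deterministic plants [3], [4]. Cascades of Lyapunov equations like (4) also generate LQG cost cumulants [12].
- The upper bound in Theorem 1 has the form of the Enns–Glover bound [5], [6]. It is also a stationary relative of the matrix-weighted Carleson embedding theorem of Culiuc and Treil [13]. From them we take the device of proving an estimate with a parameter $s>0$ and extrapolating to $s=0$. We perform the extrapolation with a classical Bernstein inequality; see [14].
- The numbers $\kappa_m$ are block Lanczos values, and the last step of Appendix F is the usual Chebyshev argument. In [15], a random starting vector supplies the required mass near the top of the spectrum.

Here the underlying operator is infinite-dimensional and the starting block is fixed by the plant. The required mass comes from Theorem 2. To our knowledge, that theorem and the resulting uniform bound in Theorem 3 are new even for deterministic plants.

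## IV. Application Examples and Tightness Analysis

We first express Theorem 1 in the original coordinates. Let
$$\bar M=\mathbb E[B^a](R^a)^{-1}\mathbb E[B^a]^T,\qquad L(P)=\mathbb E[\Xi^TP\Xi],\qquad\varrho=\rho(L)<1.$$

**Corollary 2** *(Order of the Critical Weight).* Let $U$ solve $U=L(U+P_0\bar MP_0)$, and put
$$\alpha=\lambda_{\max}\big((R^a)^{-1}\mathbb E[(B^a)^TP_0B^a]\big),\qquad\beta=\lambda_{\max}(P_0^{-1}U).$$
Then $\max\{\alpha,\beta\}\le\gamma^*\le4d^2(\alpha+\beta)$. If $\mathbb E[B^a]$ has rank $S$, then also
$$\gamma^*\ge\lambda_{\min}(Q\bar M)\,(1-\varrho)^{-2}.\tag{7}$$

*Proof.* Since $D^TY_0G=P_0\mathbb E[B^a]$, equation (5) is solved by $Y_1=Y_0MY_0+\mathbb E[Z^TUZ]$. Relative to $Y_0$, the two summands have largest eigenvalues $\alpha$ and $\beta$. This gives the first claim.

The Perron–Frobenius theorem for positive maps gives a nonzero $\Sigma\succeq0$ with $\operatorname{Tr}(\Sigma L(P))=\varrho\operatorname{Tr}(\Sigma P)$ for all $P$. We have $P_0-L(P_0)\succeq Q$, $P_1-L(P_1)=P_0\bar MP_0$ and $P_1\preceq\kappa_1P_0$. With the Cauchy–Schwarz inequality, these give
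$$(1-\varrho)\operatorname{Tr}(\Sigma P_0)\ge\lambda_{\min}(Q\bar M)\operatorname{Tr}(\Sigma\bar M^{-1}),$$
$$(1-\varrho)\kappa_1\operatorname{Tr}(\Sigma P_0)\ge\operatorname{Tr}(\Sigma P_0\bar MP_0)\ge\frac{(\operatorname{Tr}\Sigma P_0)^2}{\operatorname{Tr}(\Sigma\bar M^{-1})}.$$
Multiplying them proves (7). ∎

Suppose $\Pr(B^c=0)=1-\delta$, and put $\varsigma=1-(1-\delta)\rho^2(A)$. Then $1-\varrho\le\varsigma$. Thus (7) extends the $\varsigma^{-2}$ lower bound of [1, Corollary 3] to all plants and fading laws. The true order can be larger.

**Example 1** *(Deep Fades Change the Exponent).* Let $S=1$, $A=a>1$ and $Q=R^c=R^a=B^a=1$. Let $B^c$ be zero with probability $1-\delta$ and a standard Gaussian $b$ otherwise. With $\psi(P)=\mathbb E[P/(1+b^2P)]$,
$$\varsigma P_0=1+\delta a^2\psi(P_0),\qquad1-\varrho=\varsigma-\delta a^2\psi'(P_0),\qquad\kappa_1=\frac{P_0}{1-\varrho}.$$
As $P\to\infty$, we have $\psi(P)\sim\sqrt{\pi P/2}$ and $P\psi'(P)/\psi(P)\to1/2$. So as $\varsigma\downarrow0$, $P_0$ has order $\varsigma^{-2}$ and $1-\varrho\sim\varsigma/2$. By Theorem 1, $\gamma^*$ has exact order $\varsigma^{-3}$.

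**Theorem 4** *(Tightness).* The following hold already for systems with $B^c=0$ and deterministic $B^a$.

(a) For each $S$, the ratio $\gamma^*/\kappa_1$ has minimum $1$ and supremum $4S^2$.

(b) If $0<\varepsilon<1/2$ and $S\ge me^{8m\sqrt\varepsilon}$, some system of dimension $S$ has $\gamma^*>(1+\varepsilon)\kappa_m$.

(c) There is a sequence of scalar systems along which $\kappa_m/\gamma^*\to\cos^2\frac{\pi}{2m+1}$ for every $m$.

The proof is in Appendix G.

**Remark 2** *(Optimal Number of Equations).* Let $S\ge1/\varepsilon$. Since $m\le\varepsilon^{-1/2}e^{m\sqrt\varepsilon}$, part (b) applies to every $m\le\frac1{36}\varepsilon^{-1/2}\ln(S/\varepsilon)$. This matches Theorem 3 up to a constant factor.

## V. Achievable Schemes

The attack-free optimal policy is $u^c(k)=K^c(k)x(k)$, where
$$K^c=-\big(R^c+(B^c)^TP_0B^c\big)^{-1}(B^c)^TP_0A.\tag{8}$$
It depends on neither $R^a$ nor the law of $B^a$.

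**Theorem 5** *(Attack-independent Policy).* Under Assumptions 1–3, if $\bar\gamma<1$, then policy (8) guarantees
$$J_K\le\frac{\operatorname{Tr}(P_0W)+\|x(0)\|_{P_0}^2/K}{1-\bar\gamma}$$
for every horizon $K$ and every attack policy.

The proof is in Appendix C. Since $\bar\gamma\le4d^2\gamma^*$, this one policy keeps the cost bounded whenever $\gamma^*<1/(4d^2)$, for all attackers' channel laws allowed by Assumption 1.

## VI. Conclusion

For LQ zero-sum games over i.i.d. fading channels, the attack-free solution and finitely many linear equations determine the feasible attack weights to any relative accuracy. The number of equations depends only on the accuracy and, logarithmically, on the state dimension. We have not treated time-correlated fading. We also do not know whether the factor $\log(1/\varepsilon)$ is needed when $S$ is fixed.

## Appendix

### A. Proof of Lemma 1

By (2), $f$ is increasing in $P$ and decreasing in $R^a$, and $f(P)\succeq Q$. Suppose that $Q,\dots,f^{K-1}(Q)$ satisfy (1). Each stage of backward induction is then a strictly convex–concave quadratic game, with an admissible saddle point that is linear in the state. As in [1, Lemma 4], the horizon-$K$ value is
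$$\frac1K\Big(\|x(0)\|^2_{f^K(Q)-Q}+\sum_{j<K}\operatorname{Tr}\big(f^j(Q)W\big)\Big).\tag{9}$$

(a) A solution satisfying (1) bounds the increasing iterates, for $R^a$ and for every larger weight. The iterates therefore converge to the minimal solution, which satisfies (1). Let $K\to\infty$ in (9).

(b) Fix $\gamma>1$, and let $\Pi_j$ be the iterates for the weight $\gamma R^a$. We show by induction that $\mathbb E[(B^a)^T\Pi_jB^a]\preceq R^a$.

Suppose this holds for all indices below $j$, but $\mathbb E\|B^av\|_{\Pi_j}^2>\|v\|_{R^a}^2$ for some $v$. In the game with weight $R^a$ and horizon $j+1$, let the attackers play $\ell v$ first and then follow their saddle-point policy for $\gamma R^a$. The total cost is at least $\mathbb E\|x(1)\|_{\Pi_j}^2-\ell^2\|v\|_{R^a}^2$. For each fixed control policy this tends to infinity with $\ell$, a contradiction.

The upper values for $R^a$ dominate the values (9) for $\gamma R^a$. Since $W\succ0$, the increasing sequence $\Pi_j$ is bounded. Its limit satisfies (1) and the MGARE for $\gamma R^a$. ∎

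### B. Two Auxiliary Lemmas

**Lemma 3** *(Extrapolation).* Let $z(s)=z_0+\sum_{i=1}^rz_i/(1+s\sigma_i^2)$ take values in a real vector space with a positive semidefinite inner product. Let $\sigma_i,\alpha,\beta\ge0$. If $\|z(s)\|^2\le\alpha^2/s+\beta^2$ for all $s>0$, then
$$\|z(0)\|\le\beta+2\alpha\sum_i\sigma_i.$$

*Proof.* By pairing with a unit vector, we may assume that $z$ is scalar. Absorb the terms with $\sigma_i=0$ into $z_0$. By a limiting argument, assume $\alpha,\beta>0$. The polynomials
$$p(\omega)=\omega z(\omega^2)\prod_i(1+\sigma_i^2\omega^2),\qquad H(\omega)=(\alpha+\mathrm i\beta\omega)\prod_i(1+\mathrm i\sigma_i\omega)^2$$
satisfy $|p|\le|H|$ on $\mathbb R$, and all zeros of $H$ lie in the open upper half-plane. By the maximum principle, $|p/H|\le1$ on the closed lower half-plane, including at infinity.

So for complex $|c|<1$, the polynomial $H-cp$ has degree $2r+1$ and all its zeros lie in the open upper half-plane. The Gauss–Lucas theorem gives $H'(0)\ne cp'(0)$. Therefore $|z(0)|=|p'(0)|\le|H'(0)|=\beta+2\alpha\sum_i\sigma_i$. ∎

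If $N\succ0$ and $V\succeq0$, then $(N+sV)^{-1}N$ has the form required in Lemma 3, with $\sigma_i^2$ the distinct eigenvalues of $N^{-1}V$. So does every affine function of this matrix.

**Lemma 4** *(Reduction to $d$ Eigenvalues).* Let $N\succ0$ and $0\preceq V\preceq\tau N$ be $n\times n$ matrices, and let $O$ be $n\times S$. There is a matrix $\tilde V$ with $V\preceq\tilde V\preceq\tau N$ and $O^T\tilde VO=O^TVO$ such that $N^{-1}\tilde V$ has at most $d$ distinct eigenvalues.

*Proof.* Put $\Delta=\tau N-V$ and $\tilde\Delta=\Delta O(O^T\Delta O)^+O^T\Delta$, where $+$ denotes the pseudoinverse. Then $0\preceq\tilde\Delta\preceq\Delta$, $O^T\tilde\Delta O=O^T\Delta O$ and $\operatorname{rank}\tilde\Delta\le S$. Take $\tilde V=\tau N-\tilde\Delta$. ∎

### C. Proofs of Theorem 5 and the Upper Bound in Theorem 1

This appendix does not use Lemma 2. Let $C=\left[\begin{smallmatrix}Q^{1/2}\\(R^c)^{1/2}K^c\end{smallmatrix}\right]$. Then
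$$P_0=\mathbb E[C^TC+\Xi^TP_0\Xi],\qquad Y_0=\mathbb E[Z^TC^TCZ]+\mathcal L(Y_0).$$
Let $Y$ be either $Y_1$ or the matrix that Lemma 4 gives for $(N,V,\tau,O)=(Y_0,Y_1,\kappa_1,D)$. In both cases $\mathcal L(Y)=\mathcal L(Y_1)$. By (5), the matrix $N_s=Y_0+sY$ satisfies
$$N_s-\mathcal L(N_s)\succeq\mathbb E[Z^TC^TCZ]+sY_0MY_0.\tag{10}$$

Fix an attack policy and the process $u^a$ that it generates against (8). Put $\|u^a\|^2=\sum_{k<K}\mathbb E\|u^a(k)\|_{R^a}^2$. For $s\ge0$, define $x_s(0)=0$ and
$$p(k)=D\Xi(k)x_s(k),\qquad y(k+1)=p(k)+N_s^{-1}Y_0Gu^a(k),\qquad x_s(k+1)=Z(k)y(k+1).$$
At $s=0$, the process $x_s$ is the part of the state caused by $u^a$. For $s>0$,
$$\|y(k+1)\|_{N_s}^2-\|p(k)\|_{N_s}^2\le2y(k+1)^TY_0Gu^a(k)\le s\|Y_0y(k+1)\|_M^2+\tfrac1s\|u^a(k)\|_{R^a}^2.$$
The vector $y(k+1)$ is independent of $(Z(k),B^c(k+1))$. Hence (10) gives
$$\mathbb E\|p(k+1)\|_{N_s}^2+\mathbb E\|C(k+1)x_s(k+1)\|^2\le\mathbb E\|p(k)\|_{N_s}^2+\tfrac1s\mathbb E\|u^a(k)\|_{R^a}^2.$$
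Summing over $k$, the sequence $z(s)=(C(k)x_s(k))_{k\le K}$ satisfies $\|z(s)\|^2\le\|u^a\|^2/s$ in $L^2$. It is linear in $N_s^{-1}Y_0$. Lemma 3, applied with both choices of $Y$, gives $\|z(0)\|^2\le\bar\gamma\|u^a\|^2$.

The part $z^0$ of $(C(k)x(k))_{k\le K}$ caused by $x(0)$ and $w$ satisfies $\|z^0\|^2\le\|x(0)\|_{P_0}^2+K\operatorname{Tr}(P_0W)$. Therefore
$$KJ_K\le\big(\|z^0\|+\sqrt{\bar\gamma}\,\|u^a\|\big)^2-\|u^a\|^2\le\frac{\|z^0\|^2}{1-\bar\gamma},$$
which is Theorem 5.

Replacing $R^a$ by $\gamma R^a$ divides $\bar\gamma$ by $\gamma$. So for every $\gamma>\bar\gamma$, Theorem 5 and Lemma 1(b) give $\gamma^*\le\gamma$. ∎

### D. Proof of Lemma 2

Appendix C gives $\gamma^*<\infty$. Constraint (1) and $P\succeq Q$ give $\gamma^*>0$.

*Step 1: a variational formula for $\phi$.* Let $\omega=(Z,B^c)$. Let $\mathcal E$ be the space of pairs $a=(v_a,\eta_a)$ of functions of $\omega$, with values in $\mathbb R^S\times\mathbb R^n$, for which $\mathbb E\|\eta_a\|^2$ and
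$$c(a)=\mathbb E\big[\|v_a\|_{Q^{-1}}^2+\|D^T\eta_a\|_\Lambda^2\big]$$
are finite. Every $X\succ0$ defines a Hilbert norm $|a|_X^2=c(a)+\mathbb E\|\eta_a\|_X^2$ on $\mathcal E$. In this norm, the map $\pi a=\mathbb E[Z^T(v_a+A^TD^T\eta_a)]$ has the adjoint
$$\pi^*x=\big(QZx,\ X^{-1}D(I+\Lambda D^TX^{-1}D)^{-1}AZx\big).\tag{11}$$
Thus $\pi\pi^*=h(X^{-1})$. The least-norm formula gives
$$\|\xi\|_{\phi(X)}^2=\min\{|a|_X^2:\ \pi a=\xi\},\tag{12}$$
with minimizer $\pi^*\phi(X)\xi$.

*Step 2: trajectories.* Let $\omega_0,\omega_1,\dots$ be independent copies of $\omega$. A *trajectory of length $K$* is a sequence $a_0,\dots,a_{K-1}$ with two properties:

- each $a_k$ is a square-integrable $\mathcal E$-valued function of $\omega_0,\dots,\omega_{k-1}$;
- with $\xi_k=\pi a_k$ and $\xi_K=0$, one has $\xi_{k+1}=\eta_{a_k}(\omega_k)$.

After padding with zeros, the trajectories form a vector space $\mathcal K$. On it define
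$$\mathcal C=\sum_k\mathbb E\,c(a_k),\qquad\mathcal M=\sum_k\mathbb E\|\xi_k\|_M^2.$$

The Riccati iterates for $R^a/t$ correspond to the decreasing sequence
$$X_0(t)=(\mathbb E[Z^TQZ])^{-1}-tM,\qquad X_{j+1}(t)=\phi(X_j(t))-tM.$$
Suppose that $X_0(t),\dots,X_{j-1}(t)\succ0$. Backward induction with (12) shows that $\xi^TX_j(t)\xi$ is the minimum of $\mathcal C-t\mathcal M$ over trajectories of length $j+1$ with $\xi_0=\xi$. For $t<1/\gamma^*$ we may let $j\to\infty$:
$$\|\xi\|_{X(t)}^2=\inf\{\mathcal C-t\mathcal M:\ \xi_0=\xi\}.\tag{13}$$
In particular, $\mathcal M\le\gamma^*\mathcal C$.

Conversely, suppose that $\mathcal M\le\gamma\,\mathcal C$ on $\mathcal K$ and $t\gamma<1$. By induction, $X_j(t)\succeq(1-t\gamma)X(0)\succ0$ for all $j$. The limit solves (3), so $R^a/t$ is feasible. Hence
$$\gamma^*=\min\{\gamma:\ \mathcal M\le\gamma\,\mathcal C\text{ on }\mathcal K\}.\tag{14}$$

*Step 3: the measure.* Complete $\mathcal K$ with respect to $\mathcal C$, modulo null vectors. The form $\mathcal M$ defines a self-adjoint operator $\mathcal H$ with $0\preceq\mathcal H\preceq\gamma^*I$. The map $\pi_0$ that sends a trajectory to $\xi_0$ is onto, and it is bounded by (13) at $t=0$. The least-norm formula turns (13) into
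$$T(t)=\pi_0(I-t\mathcal H)^{-1}\pi_0^*.$$
The spectral theorem now provides $\mu$, whose moments are the Taylor coefficients of $T$.

Finally, write (3) as $T=h(T)+t\,h(T)MT$. With $P=D^TTD$, the matrix $\Omega=(P^{-1}+\Lambda)^{-1}$ satisfies $\Omega+P\Lambda\Omega=P$. It is analytic near $t=0$, uniformly in $\Lambda\succeq0$. Comparing powers of $t$ in these two identities gives (4), with $H_j$ the coefficients of $h(T(t))$. ∎

### E. Proof of Theorem 2

Put $r(\lambda)=1/(1-t\lambda)\ge1$ and $T_1=T(t)$. By Lemma 2, $T_j=\int r^j\,d\mu$ for $j=1,2,3$. Hence $1\le\tau\le1/(1-t\gamma^*)$. It remains to prove the upper bound on $1/(1-t\gamma^*)$.

*Step 1: two matrices.* Write $X=X(t)$. Differentiating $X=T^{-1}$ gives
$$N:=X-tX'=XT_2X,\qquad V:=-\tfrac{t^2}2X''=X(T_3-T_2T_1^{-1}T_2)X.$$
By the Cauchy–Schwarz inequality, $T_2T_1^{-1}T_2\preceq T_3\preceq\tau T_2$, and so $T_2\preceq\tau T_1$. Therefore
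$$0\prec N\preceq\tau X,\qquad0\preceq V\preceq\tau N.\tag{15}$$

*Step 2: their Lyapunov equations.* Let $\Psi\xi$ be the minimizer in (12), and let $\Phi(\omega)\xi$ be its $\eta$-component. It is orthogonal to $\ker\pi$ in the norm $|\cdot|_X$.

For symmetric $U$, let $\|\xi\|_{\Gamma(U)}$ be the dual norm of the functional $e\mapsto\mathbb E[\eta_e^TU\Phi\xi]$ on $\ker\pi$. This defines a matrix $\Gamma(U)\succeq0$ that is quadratic in $U$. Writing $a=\Psi\xi+e$ in (12) and minimizing over $e\in\ker\pi$ gives
$$\phi(X+U)=\phi(X)+\mathbb E[\Phi^TU\Phi]-\Gamma(U)+O(\|U\|^3).$$
Expanding (3) to second order around $t$ therefore yields
$$X'=\mathbb E[\Phi^TX'\Phi]-M,\qquad\tfrac12X''=\tfrac12\mathbb E[\Phi^TX''\Phi]-\Gamma(X').$$
Put $\Gamma=\Gamma(N-X)=t^2\Gamma(X')$. Together with (3), these identities give
$$\|\xi\|_N^2=c(\Psi\xi)+\mathbb E\|\Phi\xi\|_N^2,\qquad V=\Gamma+\mathbb E[\Phi^TV\Phi].$$

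By (11), the range of $\Phi$ lies in that of $O=X^{-1}D$. Take $\tilde V$ from Lemma 4 and put $N_s=N+s\tilde V$. Then
$$c(\Psi y)+\mathbb E\|\Phi y\|_{N_s}^2\le\|y\|_{N_s}^2-s\|y\|_\Gamma^2.\tag{16}$$

*Step 3: a one-step estimate.* For $y\in\mathbb R^n$, $e\in\ker\pi$ and $s>0$, we claim that
$$c(\Psi y+e)+\mathbb E\|\Phi y+N_s^{-1}N\eta_e\|_{N_s}^2\le\|y\|_{N_s}^2+\big(\tfrac1s+\tau\big)|e|_X^2.\tag{17}$$
The terms quadratic in $y$ are bounded by (16). Since $\Psi y$ is orthogonal to $e$, the cross terms equal
$$2\,\mathbb E[\eta_e^T(N-X)\Phi y]\le2\|y\|_\Gamma|e|_X\le s\|y\|_\Gamma^2+\tfrac1s|e|_X^2.$$
Since $NN_s^{-1}N\preceq N\preceq\tau X$ and $\tau\ge1$, the terms quadratic in $e$ are at most $\tau|e|_X^2$. This proves (17).

*Step 4: summation.* Take a trajectory of length $K$, and write $a_k=\Psi\xi_k+e_k$ with $e_k\in\ker\pi$. Orthogonality and (3) give $|a_k|_X^2=\|\xi_k\|_{X+tM}^2+|e_k|_X^2$. Summing over $k$,
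$$\mathcal C-t\mathcal M=\|\xi_0\|_X^2+\sum_k\mathbb E|e_k|_X^2.\tag{18}$$
Define
$$y_0=N_s^{-1}N\xi_0,\qquad y_{k+1}=\Phi(\omega_k)y_k+N_s^{-1}N\eta_{e_k}(\omega_k),\qquad z(s)=(\Psi y_k+e_k)_{k<K}.$$
Measure $z(s)$ in the seminorm $\big(\sum_k\mathbb E\,c(\cdot)\big)^{1/2}$. At $s=0$ we recover the trajectory, so $\|z(0)\|^2=\mathcal C$. For $s>0$, sum (17) and use (18) together with $\|y_0\|_{N_s}^2\le\tau\|\xi_0\|_X^2$. This gives
$$\|z(s)\|^2\le\big(\tfrac1s+\tau\big)(\mathcal C-t\mathcal M).$$

The function $z(s)$ is affine in $N_s^{-1}N$. The matrix $N^{-1}\tilde V$ has at most $d$ distinct eigenvalues, all at most $\tau$. Lemma 3 therefore gives
$$\mathcal C\le(2d+1)^2\tau\,(\mathcal C-t\mathcal M)$$
for every trajectory. By (14), $1-t\gamma^*\ge1/\big((2d+1)^2\tau\big)$. ∎

### F. Proof of Theorem 3

The lower bound is (6). Put $\eta=1/(4m^2)$.

*Step 1: mass near $\gamma^*$.* Let $\epsilon=\eta/\big(2(2d+1)^2\big)$ and $t=(1-\epsilon)/\gamma^*$. Theorem 2 gives $\tau\ge2/\eta$. So there is a vector $x$ for which $\nu=x^T\mu x$ is a probability measure and, with $r=1/(1-t\lambda)$,
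$$\int r^2\big(\tfrac\eta2r-1\big)\,d\nu\ge0.$$
For $\lambda<(1-\eta)\gamma^*$ we have $1\le r<1/\eta$, so the integrand is at most $-1/2$. On the rest of $[0,\gamma^*]$ it is at most $\eta/(2\epsilon^3)-1$. Hence the mass $\nu_0=\nu\big([(1-\eta)\gamma^*,\gamma^*]\big)$ satisfies
$$\nu_0\ge\frac{\epsilon^3}\eta=\frac{\eta^2}{8(2d+1)^6}.\tag{19}$$

*Step 2: a Chebyshev polynomial.* If $\kappa_m\ge(1-\eta)\gamma^*$, the claim holds. Otherwise write $(1-\eta)\gamma^*=\kappa_m\cosh^2\varphi$ with $\varphi>0$. The Chebyshev polynomial $\mathsf T_{2m-1}$ is odd, so
$$\chi(\lambda):=\mathsf T_{2m-1}\big(\sqrt{1-\lambda/\kappa_m}\big)^2=(1-\lambda/\kappa_m)\,p(\lambda)^2$$
for a real polynomial $p$ of degree $m-1$. The definition of $\kappa_m$ gives $\int\chi\,d\nu\ge0$.

Now $\chi\le1$ on $[0,\infty)$, and $\chi\le-\sinh^2((2m-1)\varphi)$ for $\lambda\ge(1-\eta)\gamma^*$. Thus $\nu_0\cosh^2((2m-1)\varphi)\le1$. By (19),
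$$(2m-1)\varphi\le\ln\big(2\nu_0^{-1/2}\big)\le\ln\big(23m^2(2d+1)^3\big).$$
This proves $\gamma^*\le C_{d,m}\kappa_m$. The last assertion follows from $d\le S+1$ and $\cosh^2x\le e^{x^2}$. ∎

### G. Proof of Theorem 4

Take $B^c=0$, a deterministic $B^a$, and $R^a=I$. If the weight $\gamma I$ is feasible with solution $P$, then for all $x$ and $v$,
$$\|x\|_Q^2+\|Ax+B^av\|_P^2-\gamma\|v\|^2\le\|x\|_P^2.$$
Choosing $x=(I-A)^{-1}B^av$ shows that
$$\gamma^*\ge\|Q^{1/2}(I-A)^{-1}B^a\|^2.\tag{20}$$

For $0<\vartheta<1$, let $A=\operatorname{diag}(a_i)$ with $a_i=1-\vartheta^i$. Put $c_i=\sqrt{1-a_i^2}$ and
$$\Pi_{ij}=\frac{c_ic_j}{1-a_ia_j},\qquad\Upsilon_{ij}=\frac{c_i^2}{1-a_ia_j}.$$
As $\vartheta\to0$, we have $\Pi\to I$, and $\Upsilon_{ij}$ tends to $2$, $1$ or $0$ according as $j>i$, $j=i$ or $j<i$.

*(a)* For $A=0$, constraint (1) with $P=Q$ gives $\gamma^*=\kappa_1$.

For the supremum, let $\Sigma=\operatorname{diag}((-1)^{S-i})$, $B^a=\Pi^{-1}\Sigma c$ and $Q=cc^T+\zeta I$. As $\zeta\downarrow0$, we have $Y_0\to\Pi$ and $Y_1\to\Sigma\Pi\Sigma$. So $\kappa_1\to1$ when first $\zeta\to0$ and then $\vartheta\to0$.

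Let $y_j=c_j\big(\Pi^{-1}(I-A)^{-1}c\big)_j$. Then $\sum_j\Upsilon_{ij}y_j=1+a_i$. The limiting triangular system gives $y_j\to2(-1)^{S-j}$. Hence
$$c^T(I-A)^{-1}B^a=\sum_j(-1)^{S-j}y_j\to2S.$$
By (20) and Theorem 1, the supremum of $\gamma^*/\kappa_1$ is $4S^2$.

*(b)* Take
$$B^a=C:=\operatorname{diag}(c_i),\qquad Q=CqC,\qquad q=I+\tfrac{4\varepsilon}S\mathbf 1\mathbf 1^T.$$
By (20), $\liminf_{\vartheta\to0}\gamma^*\ge4(1+4\varepsilon)$.

We next find the limits of the $Y_j$. Put $U=CT(t)C^{-1}$, and let $\circ$ denote the entrywise product. Equation (3) becomes
$$T=\Pi\circ\Sigma,\qquad U=\Upsilon\circ\Sigma,\qquad\text{where now }\Sigma=q+tU^T(I+tUC^2)^{-1}U.$$
These identities determine the Taylor coefficients of $U$ recursively, as polynomials in the entries of $\Upsilon$ and $C^2$. The coefficients therefore converge as $\vartheta\to0$.

In the limit, $U$ is upper triangular, $T=\operatorname{diag}(U_{ii})$, and $U+U^T=2(q+tU^TU)$. The last identity is the Cholesky factorization
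$$(I-2tU)^T(I-2tU)=I-4tq.$$
Put $b_i=4(1+4\varepsilon i/S)$. Taking ratios of leading principal minors gives
$$(1-2tU_{ii})^2=(1-4t)\frac{1-tb_i}{1-tb_{i-1}}.$$
By Stieltjes inversion, $U_{ii}(t)=\int(1-t\lambda)^{-1}d\mu_i$, where $\mu_i$ has density
$$\frac1{2\pi}\left|\frac{(\lambda-4)(\lambda-b_i)}{\lambda(\lambda-b_{i-1})}\right|^{1/2}\qquad\text{on }[0,4]\cup[b_{i-1},b_i].$$
On $[0,4]$, this measure dominates the Marchenko–Pastur law $\mu_0$, whose density is $\frac1{2\pi}\sqrt{(4-\lambda)/\lambda}$. Its mass on $[b_{i-1},b_i]$ is at most $(b_i-b_{i-1})/4=4\varepsilon/S$.

The orthonormal polynomials of $\mu_0$ are $p_j(4\cos^2\varphi)=\sin((2j+1)\varphi)/\sin\varphi$. They are positive and nondecreasing on $[4,\infty)$. Write $b_S=4\cosh^2\varphi_0$, so that $\sinh^2\varphi_0=4\varepsilon$ and $\varphi_0\le2\sqrt\varepsilon$. Let $\deg p<m$ and $\int p^2d\mu_0=1$. On $[4,b_S]$, the Cauchy–Schwarz inequality gives
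$$4\varepsilon\,p^2\le\sum_{j<m}\sinh^2\big((2j+1)\varphi_0\big)<me^{8m\sqrt\varepsilon}\le S.$$
With $\theta=4(1+2\varepsilon)$, it follows that for every $i$,
$$\int(\theta-\lambda)p^2\,d\mu_i\ge8\varepsilon\Big(1-\frac{4\varepsilon}S\max_{[4,b_S]}p^2\Big)>0.$$
So the limiting block Hankel matrix at $\theta$ is positive definite, and $\kappa_m\le\theta$ for small $\vartheta$. Since $(1+4\varepsilon)/(1+2\varepsilon)>1+\varepsilon$ for $\varepsilon<1/2$, part (b) follows.

*(c)* Use the construction of (b) with $S=1$ and $\varepsilon=0$. The $Y_j$ tend to the moments of $\mu_0$. Hence $\kappa_m$ tends to the largest zero of $p_m$, which is $4\cos^2\frac\pi{2m+1}$. In particular $\kappa_1\to1$, so (20) and Theorem 1 give $\gamma^*\to4$. ∎

## References

[1] S. Cai and X. Cao, "On the value of linear quadratic zero-sum difference games with multiplicative randomness: Existence and achievability," arXiv:2310.05894.

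[2] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[3] C. Scherer, "$H_\infty$-control by state-feedback and fast algorithms for the computation of optimal $H_\infty$-norms," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[4] P. Gahinet, "On the game Riccati equations arising in $H_\infty$ control problems," *SIAM J. Control Optim.*, vol. 32, 1994.

[5] D. F. Enns, "Model reduction with balanced realizations: An error bound and a frequency weighted generalization," in *Proc. IEEE Conf. Decision and Control*, 1984.

[6] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[7] A. El Bouhtouri, D. Hinrichsen, and A. J. Pritchard, "$H^\infty$-type control for discrete-time stochastic systems," *Int. J. Robust Nonlinear Control*, vol. 9, 1999.

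[8] T. Damm, P. Benner, and J. Hauth, "Computing the stochastic $H^\infty$-norm by a Newton iteration," *IEEE Control Syst. Lett.*, vol. 1, 2017.

[9] P. Benner, T. Damm, and Y. R. Rodriguez Cruz, "Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[10] S. Cai and V. Lau, "Online optimal state feedback control of linear systems over wireless MIMO fading channels," arXiv:2104.09247.

[11] R. Arya, C.-Y. Chiu, and G. Ranade, "Stabilizability of vector systems with uniform actuation unpredictability," arXiv:2105.04652.

[12] S. R. Liberty and R. C. Hartwig, "On the essential quadratic nature of LQG control-performance measure cumulants," *Inform. Control*, vol. 32, 1976.

[13] A. Culiuc and S. Treil, "The Carleson embedding theorem with matrix weights," *Int. Math. Res. Not.*, 2019.

[14] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, 1996.

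[15] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, vol. 13, 1992.
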